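# When a Sum of Squares Explains Selection-Induced Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Accumulating data protects a recursively trained Gaussian model from collapse. Qiao et al. (2026) showed that top-$\alpha$ selection removes this protection: within a local basin, the covariance vanishes, the mean reaches the verifier's target, and the expected squared Wasserstein distance to the initial model has an explicit limit. We give a half-page proof of all three conclusions and of the power-law rate. One sum-of-squares identity gives the variance decay. That decay makes the steps of the mean summable, and the triangle inequality gives the Wasserstein limit. No stochastic approximation theorem, Brascamp–Lieb inequality or Bures formula is needed. Two supplementary results examine the hypotheses. The first shows that our condition on the mean cannot be weakened. The second shows that concavity can replace the spectral gap on which the original proof relies.

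## 1. Introduction

Generative models are increasingly trained on data produced by earlier models. When each generation sees only its predecessor's output, the fitted variance can shrink to zero, a failure known as *model collapse* (Shumailov et al., 2024). Keeping all past data prevents this in the Gaussian model (Kazdan et al., 2025).

Filtering changes the outcome. The main theorem of Qiao et al. (2026, Theorem 1) says that a verifier which keeps only the samples it scores highest causes collapse even under accumulation. Their proof, the only one we know, treats the mean and covariance separately. For the mean, it differentiates a truncated Gaussian moment, applies the Brascamp–Lieb inequality, and invokes the Robbins–Siegmund theorem for a Lyapunov function in a changing metric. For the covariance, it derives an exact recursion from a within-batch and between-batch decomposition and applies Ruhe's trace inequality. The Bures formula then gives the Wasserstein limit.

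> ***(Q1)*** *How much of this machinery does the theorem need?*

To answer **Q1**, Section 3.1 derives every conclusion from one inequality for the covariance. The mean needs no drift analysis, because its step at time $t$ is of order $1/t$ standard deviations and the standard deviations decay polynomially. The complete proof is Appendix B.2. It keeps one idea from the original, the rescaling of the trace into a supermartingale.

The original theorem concerns trajectories that stay in a "local basin", which is not formally defined. A new proof must therefore say what it assumes.

> ***(Q2)*** *Is any strength lost in making the local basin precise?*

To answer **Q2**, Section 3.1 shows that our hypotheses are no stronger than those used in the original proof. Section 3.2 shows that our condition on the mean is necessary. Section 3.3 recovers the three conclusions when the basin is not taken to include a spectral gap. The short proof uses neither of these last two results.

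## 2. Preliminaries

**Accumulate Paradigm with Selection.** We use the model of Qiao et al. (2026, Equation (9)), omitting the bars on the estimators. Fix a target $u^*\in\mathbb R^d$, a ratio $\alpha\in(0,1)$ and an initial batch $X_{1,0},\dots,X_{n,0}$. Write $n_t=(t+1)n$, $x^{\otimes2}=xx^\top$ and $\mathcal N_t=\mathcal N(\mu_t,\Sigma_t)$. Let $\mathcal F_t$ be the history through generation $t$.

At generation $t\ge1$, the verifier uses a score $U$ to choose a region $\mathcal R_t$ around $u^*$. This region is determined by $\mathcal F_{t-1}$ and has mass $\mathcal N_{t-1}(\mathcal R_t)=\alpha$. The process is

$$
\begin{aligned}
\textbf{Selecting:}\quad &X_{1,t},\dots,X_{n,t}\ \text{ i.i.d. from }\ \mathcal N_{t-1}(\,\cdot\mid\mathcal R_t)\ \text{ given }\mathcal F_{t-1},\\
\textbf{Learning:}\quad &\mu_t=\frac1{n_t}\sum_{s=0}^t\sum_{i=1}^nX_{i,s},\qquad
\Sigma_t=\frac1{n_t-1}\sum_{s=0}^t\sum_{i=1}^n(X_{i,s}-\mu_t)^{\otimes2}.
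\end{aligned}
$$

We take $\Sigma_0\succ0$, as the original analysis also requires. Adding points can only increase the matrix $(n_t-1)\Sigma_t$, so every $\Sigma_t$ is invertible.

**Standardized Frame.** The standardized error, the standardized samples and the *dissipation matrix* are

$$
c_t=\Sigma_t^{-1/2}(\mu_t-u^*),\qquad
\eta_{i,t}=\Sigma_{t-1}^{-1/2}(X_{i,t}-\mu_{t-1}),\qquad
\Psi_{t-1}=I-\mathbb E[\eta_{i,t}^{\otimes2}\mid\mathcal F_{t-1}].
$$

Given $\mathcal F_{t-1}$, each $\eta_{i,t}$ is a standard Gaussian vector conditioned on $\mathcal D_{t-1}=\Sigma_{t-1}^{-1/2}(\mathcal R_t-\mu_{t-1})$. We write $\gamma$ and $\phi$ for the standard Gaussian measure and density, and $\Phi$ for the distribution function in dimension one.

**Wasserstein Distance.** The metric $\mathbb W_2(P,Q)$ is the infimum of $(\mathbb E\|X-Y\|^2)^{1/2}$ over couplings of $X\sim P$ and $Y\sim Q$. A point mass admits only one coupling, so

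$$
\mathbb W_2^2(\mathcal N_t,\delta_{u^*})=\|\mu_t-u^*\|^2+\operatorname{Tr}\Sigma_t. \tag{1}
$$

## 3. Theoretical Results

We state the collapse theorem with its rate (Theorem 1), determine the scale on which the basin must be measured (Proposition 1), and then remove the spectral gap (Theorem 2).

### 3.1. Variance Decay Drives Model Collapse

**Assumption 1 (Local Basin).** For some constant $\psi\in(0,1]$, the trajectory satisfies the following.

- **(a) Spectral gap.** $\Psi_t\succeq\psi I$ for all $t\ge0$.
- **(b) Locality.** $\liminf_{t\to\infty}\|c_t\|<\infty$.

Qiao et al. (2026, Appendix B.4, Step 4) assume that the trajectory never leaves the basin, and they use this in two ways. The first is exactly (a), which they state as a property of the basin without deriving it. The second is to keep the state in the neighborhood required by their Lemma 1.

That neighborhood is necessarily bounded in the standardized frame. On it, the lemma asserts $c_t^\top a_t\le-\kappa\|c_t\|^2$ for a fixed $\kappa>0$, where $a_t=\mathbb E[\eta_{i,t+1}\mid\mathcal F_t]$. Condition (a) gives $\|a_t\|\le1$, so this is possible only where $\|c_t\|\le1/\kappa$. Their trajectories thus have bounded $c_t$, whereas (b) asks only for a bounded subsequence. We mention their lemma only to compare hypotheses, and none of our proofs uses it.

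> **Theorem 1 (Collapse and Its Rate; Qiao et al., 2026, Theorems 1 and 2).** Suppose that Assumption 1 holds almost surely. As $t\to\infty$,
> $$
> \|\mu_t-u^*\|^2\xrightarrow{a.s.}0,\qquad \Sigma_t\xrightarrow{a.s.}0,\qquad
> \mathbb E\big[\mathbb W_2^2(\mathcal N_t,\mathcal N_0)\big]\to\|u^*-\mu_0\|^2+\operatorname{Tr}\Sigma_0. \tag{2}
> $$
> Moreover, $\operatorname{Tr}\Sigma_t=\mathcal O_{a.s.}(t^{-\psi})$. If Assumption 1 holds only on an event $B$ of positive probability, the same conclusions hold conditionally on $B$.

The proof is in Appendix B.2.

**Main Intuition.** Measuring the enlarged pool from the *old* mean can only overestimate its spread. Measured from there, the old points contribute what they did before, and each new point contributes at most $(1-\psi)\Sigma_{t-1}$ in expectation. This gives the rate $t^{-\psi}$. The steps of the mean then have size $t^{-1-\psi/2}$, so its path has finite length. Locality identifies the endpoint.

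**Remark 1.** This route also avoids two steps that are not justified in the original proof. Its Lyapunov recursion identifies the squared norms of $\mu_{t-1}-u^*$ in the metrics $\Sigma_{t-1}^{-1}$ and $\Sigma_{t-2}^{-1}$. Its last step passes from almost sure convergence to convergence of expectations. We work in a fixed metric and obtain $L^2$ convergence directly.

### 3.2. The Scale of the Local Basin

One might hope to replace (b) by Euclidean closeness to the target. The next result rules this out.

> **Proposition 1 (Locality Is Necessary).**
>
> 1. Almost surely on the event that (a) holds, $\mu_t\to u^*$ if and only if (b) holds.
>
> For the remaining parts, let $d=1$, $U(x)=-(x-u^*)^2$, and let $\mathcal R_t$ be the top-$\alpha$ set of $U$.
>
> 2. If $\alpha>1/2$, then (a) always holds, with $\psi$ depending only on $\alpha$. If also $r=|\mu_0-u^*|>0$, then with probability at least $1-36\Sigma_0/(\psi r)^2$,
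> $$r/2\le|\mu_t-u^*|\le3r/2\quad\text{for all }t.$$
> 3. If $\alpha\le0.05$ and $|c_0|\le3/4$, then Assumption 1 holds almost surely with $\psi=1/4$.

The proof is in Appendix B.3. By Part 1, any definition of the basin that supplies the gap and makes the original theorem true implies Assumption 1. Part 2 shows that the mean can start arbitrarily near the target and still stall, if the initial variance is small enough. Part 3 gives a case in which the initial state alone guarantees the assumption.

### 3.3. Model Collapse Without a Spectral Gap

Concavity and a bound on $c_t$ do not give a uniform gap over states. For example, take $U(x)=-\|x-u^*\|^2$, $\mu=u^*$ and $\Sigma=\operatorname{diag}(1,\varepsilon)$. As $\varepsilon\to0$, the standardized region tends to a strip and $\lambda_{\min}(\Psi)\to0$. This is why we treat (a) as part of the original hypothesis. The three limits survive if one does not grant it.

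> **Theorem 2 (Collapse from Concavity).** Let $U$ be continuous and concave on a compact convex neighborhood $\Omega$ of $u^*$, with $u^*$ its only maximizer there. Let $B$ be the event that $\sup_t\|c_t\|<\infty$ and every $\mathcal R_t$ is a superlevel set of $U|_\Omega$. If $\mathbb P(B)>0$, then (2) holds conditionally on $B$.

The proof is in Appendix B.4. It allows every $\alpha\in(0,1)$ and requires no smoothness or symmetry of $U$.

## 4. Lessons Learned

**One Estimate Controls Both Moments.** Under accumulation, a polynomial bound on the variance also bounds the total distance that the mean can travel. The separate stochastic approximation argument for the mean can therefore be dropped.

**Locality Is Measured in Standard Deviations.** A model can lose its variance before it reaches the target. Like the original proof, Theorems 1 and 2 place a hypothesis on the whole trajectory. Apart from Proposition 1(3), we do not determine which initial states guarantee that hypothesis.

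## Impact Statement

This work simplifies the analysis of an idealized Gaussian training loop. It makes no empirical claim about deployed generative models.

## References

Akimoto, Y. and Ollivier, Y. Objective improvement in information-geometric optimization. *FOGA XII*, 2013. arXiv:1211.3831.

Auger, A. and Hansen, N. Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. *SIAM Journal on Optimization*, 26, 2016.

Ferbach, D., Bertrand, Q., Bose, A. J., and Gidel, G. Self-consuming generative models with curated data provably optimize human preferences. *NeurIPS*, 2024.

Glasmachers, T. Convergence of the IGO-flow of isotropic Gaussian distributions on convex quadratic problems. *PPSN XII*, 2012.

Grahl, J., Minner, S., and Rothlauf, F. An analysis of iterated density estimation and sampling in the UMDAc algorithm. *GECCO Late-Breaking Papers*, 2005.

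Kazdan, J., et al. Collapse or thrive: Perils and promises of synthetic data in a self-generating world. *ICML*, 2025.

Kimura, R. and Akimoto, Y. Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523, 2026.

Ollivier, Y., Arnold, L., Auger, A., and Hansen, N. Information-geometric optimization algorithms: A unifying picture via invariance principles. *JMLR*, 18(18), 2017.

Qiao, X., Du, X., Liu, W., Zhang, J., Mai, P., Zhang, M., and Pang, Y. When sample selection bias precipitates model collapse. *ICML*, 2026. arXiv:2606.13732.

Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

Shumailov, I., et al. AI models collapse when trained on recursively generated data. *Nature*, 631, 2024.

Turgeman, R. and Tirer, T. Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259, 2026.

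Welford, B. P. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 4, 1962.

Williams, D. *Probability with Martingales*. Cambridge University Press, 1991.

Yi, B., Liu, Q., Cheng, Y., and Xu, H. Escaping model collapse via synthetic data verification: Near-term improvements and long-term convergence. arXiv:2510.16657, 2025.

## A. Related Work

### A.1. Model Collapse

The Gaussian analyses of replacement and accumulation are due to Shumailov et al. (2024) and Kazdan et al. (2025). Turgeman and Tirer (2026) characterize consistency when fresh real data also enter the pool, and they too measure the pooled second moment from a convenient center. The underlying identity is classical and is the basis of online variance updates (Welford, 1962).

### A.2. Data Selection

Ferbach et al. (2024) show that repeated curation concentrates a model on high-reward outputs. Yi et al. (2025) show that verified retraining approaches the verifier's knowledge center. The conclusions of Theorem 1, the dissipation matrix and the trace supermartingale are due to Qiao et al. (2026). Our contribution to that theorem is the direct derivation of the contraction and the deduction of the other conclusions from it.

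### A.3. Evolutionary Optimization

Up to the normalization of the covariance, the process is the smoothed cross-entropy method with step size $1/(t+1)$, an instance of information-geometric optimization (Ollivier et al., 2017). Several ideas used here come from that literature.

- Shrinking variance can limit the travel of the mean and cause premature convergence (Grahl et al., 2005).
- Convergence depends on the selection ratio, with a threshold at $1/2$ (Glasmachers, 2012; Kimura and Akimoto, 2026).
- The error divided by the sampling scale is the natural state variable (Auger and Hansen, 2016).
- An infinite-population update increases the mass of the selected set (Ollivier et al., 2017; Akimoto and Ollivier, 2013). Our proof of Theorem 2 is a uniform, finite-sample version of this quantile-improvement argument.

The closest result to Theorem 2 is that of Kimura and Akimoto (2026), for deterministic updates with a fixed step size and a quadratic objective. They prove covariance collapse with no basin hypothesis. They also prove convergence of the mean for $\alpha<1/2$ and small steps, under a condition-number hypothesis on the trajectory.

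## B. Proof

### B.1. Auxiliary Lemmata

We quote two textbook results. The second is used only for Theorem 2.

> **Lemma 1 (Doob; see Williams, 1991).** A nonnegative supermartingale converges almost surely to a finite limit.

> **Lemma 2 (Blaschke; see Schneider, 2014).** A uniformly bounded sequence of nonempty compact convex sets in $\mathbb R^d$ has a subsequence converging in Hausdorff distance to a compact convex set. Along this subsequence the indicators converge off the boundary of the limit, hence almost everywhere.

### B.2. Proof of Theorem 1

*Proof.* Let Assumption 1 hold on $B$. Put $S_t=\operatorname{Tr}\Sigma_t$, and let $J_t$ be the indicator that $\Psi_s\succeq\psi I$ for all $s<t$. Then $J_t$ is $\mathcal F_{t-1}$-measurable and nonincreasing, and its limit $J_\infty$ equals $1$ on $B$. When $\mathbb P(B)=1$, these indicators can be ignored.

**Step 1: Variance Decay.** Sum $(X-\mu_{t-1})^{\otimes2}$ over the pool at time $t$. Centering at $\mu_t$ gives the left side below, and separating old points from new gives the right:

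$$
(n_t-1)\Sigma_t+n_t(\mu_t-\mu_{t-1})^{\otimes2}
=(n_{t-1}-1)\Sigma_{t-1}+\sum_{i=1}^n(X_{i,t}-\mu_{t-1})^{\otimes2}. \tag{3}
$$

On $\{J_t=1\}$, each term of the last sum has conditional expectation at most $(1-\psi)\Sigma_{t-1}$. Drop the second term on the left and take traces:

$$
\mathbb E[S_t\mid\mathcal F_{t-1}]\le\Big(1-\frac{n\psi}{n_t-1}\Big)S_{t-1}\le\Big(1-\frac{\psi}{t+1}\Big)S_{t-1}\qquad\text{on }\{J_t=1\}.
$$

Since $(1+h)^\psi(1-\psi h)\le e^{\psi h}e^{-\psi h}=1$ for $h=1/(t+1)$, the process $(t+2)^\psi J_tS_t$ is a nonnegative supermartingale. By Lemma 1, $S_t=\mathcal O(t^{-\psi})$ almost surely on $B$, and so $\Sigma_t\to0$ there. Taking expectations also gives

$$
\mathbb E[J_tS_t]\le2^\psi S_0\,(t+2)^{-\psi}. \tag{4}
$$

**Step 2: Convergence of the Mean.** The step $\mu_t-\mu_{t-1}$ is $1/(t+1)$ times the average of the vectors $X_{i,t}-\mu_{t-1}$. By Jensen's inequality, the gap and (4),

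$$
\mathbb E\big[J_t\|\mu_t-\mu_{t-1}\|^2\big]\le\frac{\mathbb E[J_{t-1}S_{t-1}]}{(t+1)^2}\le\frac{2^\psi S_0}{(t+1)^{2+\psi}}.
$$

Minkowski's inequality now bounds the path length $L=\sum_{t\ge1}\|\mu_t-\mu_{t-1}\|$:

$$
\|J_\infty L\|_{L^2}\le2^{\psi/2}\sqrt{S_0}\sum_{k\ge2}k^{-1-\psi/2}\le\frac{3\sqrt{S_0}}{\psi}. \tag{5}
$$

Hence $\mu_t$ converges on $B$, both almost surely and, being dominated by $\|\mu_0\|+L$, in $L^2$. By (b), $\|\mu_t-u^*\|\le\|c_t\|\sqrt{S_t}$ tends to zero along a subsequence. The limit is therefore $u^*$.

**Step 3: Wasserstein Distance.** By the triangle inequality and (1),

$$
\big|\mathbb W_2(\mathcal N_t,\mathcal N_0)-\mathbb W_2(\delta_{u^*},\mathcal N_0)\big|^2\le\|\mu_t-u^*\|^2+S_t.
$$

The expectation of the right side given $B$ tends to zero, by (4) and Step 2. Convergence in $L^2$ implies convergence of second moments, so

$$
\mathbb E\big[\mathbb W_2^2(\mathcal N_t,\mathcal N_0)\mid B\big]\to\mathbb W_2^2(\delta_{u^*},\mathcal N_0)=\|u^*-\mu_0\|^2+\operatorname{Tr}\Sigma_0.\qquad\blacksquare
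$$

### B.3. Proof of Proposition 1

*Proof.* **Part 1: Necessity.** Theorem 1 gives one direction. For the other, fix $s$, condition on $\mathcal F_s$, and use the coordinates $\Sigma_s^{-1/2}x$. Identity (3) and condition (a) are invariant under invertible linear maps, and the trace at time $s$ is now $d$. The derivation of (5), started at time $s$, gives

$$
\big\|J_\infty\Sigma_s^{-1/2}(\mu_s-\mu_\infty)\big\|_{L^2}\le\sqrt d\,(s+2)^{\psi/2}\sum_{k\ge s+2}k^{-1-\psi/2}\le\frac{3\sqrt d}{\psi}.
$$

Here $\mu_\infty=\lim_t\mu_t$ exists on $\{J_\infty=1\}$ by (5). When $J_\infty=1$ and $\mu_\infty=u^*$, the vector on the left is $c_s$. Fatou's lemma shows that $\liminf_s\|c_s\|<\infty$ almost surely on that event.

**Part 2: Stalling.** Put $q=\Phi^{-1}(\alpha)>0$ and $q'=\Phi^{-1}((1+\alpha)/2)$. The standardized region is an interval $[-b_1,b_2]$ of mass $\alpha$, so $q\le\min(b_1,b_2)\le q'$. Therefore

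$$
\Psi_t=\frac1\alpha\int_{-b_1}^{b_2}(1-z^2)\phi(z)\,dz=\frac{b_1\phi(b_1)+b_2\phi(b_2)}{\alpha}\ge q\,\phi(q')=:\psi.
$$

By (5) and Markov's inequality, $\mathbb P(L>r/2)\le36\Sigma_0/(\psi r)^2$.

**Part 3: An Invariant Basin.** Suppose that $|c_{t-1}|\le3/4$, and put $h=1/(t+1)\le1/2$. The interval $\mathcal D_{t-1}$ is centered at $-c_{t-1}$. Its half-length is at most $3/32$, because $\frac3{16}\phi(\frac{27}{32})>0.05$. It follows that $|\eta_{i,t}|\le27/32$, so $\Psi_{t-1}>1/4$, and that

$$
|\mu_t-u^*|\le\Big(\tfrac34(1-h)+\tfrac3{32}h\Big)\sqrt{\Sigma_{t-1}}=\tfrac34\Big(1-\tfrac78h\Big)\sqrt{\Sigma_{t-1}}.
$$

Since $n_t\ge4$ and $h\le1/2$,

$$
\frac{\Sigma_t}{\Sigma_{t-1}}\ge\frac{n_{t-1}-1}{n_t-1}\ge1-\tfrac43h\ge\Big(1-\tfrac78h\Big)^2.
$$

Thus $|c_t|\le3/4$, and induction completes the proof. $\blacksquare$

### B.4. Proof of Theorem 2

*Proof.* Translate so that $u^*=0$. Using the Frobenius inner product on matrices, define

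$$
T(z)=\Big(z,\ \frac{zz^\top-I}{\sqrt2}\Big),\qquad g(D)=\int_DT\,d\gamma.
$$

**Step 1: Convex Selection Changes the Moments.** We claim that there is $\delta>0$ with $\|g(D)\|\ge\delta$ for every closed convex $D$ of mass $\alpha$.

Otherwise, take such sets with $g(D_k)\to0$. Apply Lemma 2 inside each large ball of integer radius and pass to a diagonal subsequence. The indicators then converge almost everywhere to that of the convex set $D=\liminf_kD_k$. By dominated convergence, $\gamma(D)=\alpha$ and $g(D)=0$.

Choose an interior point $z_0$ of $D$. Let $\rho(\theta)\in(0,\infty]$ be the distance from $z_0$ to the boundary in the unit direction $\theta$. Integrating $\frac{d}{dr}[r^d\phi(z_0+r\theta)]$ in polar coordinates gives

$$
\int_D\big(d-\|z\|^2+z_0^\top z\big)\,d\gamma=\int_{\{\rho<\infty\}}\rho(\theta)^d\,\phi\big(z_0+\rho(\theta)\theta\big)\,d\theta.
$$

The left side vanishes because $g(D)=0$. The right side is positive because $\gamma(D)<1$. This contradiction proves the claim.

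Choose $\varepsilon\in(0,\alpha/2)$ with $\|T\|_{L^2(\gamma)}\sqrt\varepsilon\le\delta/2$. Let $D$ be closed and convex of mass $\alpha$, and let $D'\subseteq D$ have mass at least $\alpha-\varepsilon$. Cauchy–Schwarz gives $\|g(D)-g(D')\|\le\delta/2$, and hence

$$
\langle g(D'),g(D)\rangle\ge\delta^2/2. \tag{6}
$$

**Step 2: One-Step Gain in Mass.** Fix $K$ and suppose that $\|c_{t-1}\|\le K$. Implied constants depend only on $d,\alpha,K$. Let $h=1/(t+1)$ and $\beta\in(0,1]$. For a Borel set $A$, put

$$
\Delta_t(A)=\mathcal N_t\Big(\frac{A}{1+\beta h}\Big)-\mathcal N_{t-1}(A),\qquad D'=\Sigma_{t-1}^{-1/2}(A-\mu_{t-1}).
$$

Then $\Delta_t(A)=\mathcal N(m,I+H)(D')-\gamma(D')$, where

$$
m=\Sigma_{t-1}^{-1/2}\big((1+\beta h)\mu_t-\mu_{t-1}\big),\qquad I+H=(1+\beta h)^2\,\Sigma_{t-1}^{-1/2}\Sigma_t\Sigma_{t-1}^{-1/2}.
$$

Write $\bar T=\frac1n\sum_iT(\eta_{i,t})$ and $Z=1+\frac1n\sum_i\|\eta_{i,t}\|^2$. The mean update and (3), with $n/(n_t-1)=h+\mathcal O(h^2)$, give

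$$
(m,H/\sqrt2)=h\bar T+\mathcal O\big((\beta h+h^2)Z\big).
$$

Moreover, uniformly in $D'$,

$$
\mathcal N(m,I+H)(D')-\gamma(D')=\big\langle g(D'),(m,H/\sqrt2)\big\rangle+\mathcal O(\|m\|^2+\|H\|^2).
$$

For $\|m\|+\|H\|\le1/2$, this is Taylor's formula for the Gaussian density, whose second derivatives in the parameters are bounded in $L^1$ there. Outside that range it holds because probabilities and $g$ are bounded. Combining the two expansions,

$$
\Delta_t(A)=h\langle g(D'),\bar T\rangle+\mathcal O\big((\beta h+h^2)Z^2\big).
$$

The conditional density of $\eta_{i,t}$ is at most $\phi/\alpha$, so $\mathbb E[Z^4\mid\mathcal F_{t-1}]=\mathcal O(1)$. Consequently,

$$
\mathbb E[\Delta_t(A)\mid\mathcal F_{t-1}]=\frac h\alpha\langle g(D'),g(\mathcal D_{t-1})\rangle+\mathcal O(\beta h+h^2),\qquad
\mathbb E[\Delta_t(A)^2\mid\mathcal F_{t-1}]\le Ch^2. \tag{7}
$$

By (6), we can fix a small $\beta$ and a large $t_0$ with the following property. The first expectation in (7) is nonnegative whenever $t>t_0$, $\mathcal R_t$ is closed and convex, $A\subseteq\mathcal R_t$ and $\mathcal N_{t-1}(A)\ge\alpha-\varepsilon$.

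**Step 3: Shrinking Sets Keep Their Mass.** Let $V=U(0)-U$ and fix $s\ge t_0$. Put $v_s=\max_\Omega V$ and $v_t=v_{t-1}/(1+\beta h)$ for $t>s$, so that $v_t\to0$. Define

$$
A_t=\{x\in\Omega:V(x)\le v_t\},\qquad y_t=\big(\alpha-\mathcal N_t(A_t)\big)_+.
$$

Since $V$ is convex and $V(0)=0$, we have $A_t\supseteq A_{t-1}/(1+\beta h)$. Therefore

$$
y_t^2\le\big(y_{t-1}-\Delta_t(A_{t-1})\big)^2. \tag{8}
$$

Let $\tau$ be the first $t\ge s$ at which $y_t>\varepsilon$, or $\|c_t\|>K$, or $\mathcal R_{t+1}$ is not a superlevel set of $U|_\Omega$. This is a stopping time. Suppose that $s<t\le\tau$ and $y_{t-1}>0$. Then $\alpha-\varepsilon\le\mathcal N_{t-1}(A_{t-1})<\alpha$, so $A_{t-1}\subseteq\mathcal R_t$, because superlevel sets are nested. By Step 2, the cross term in (8) has nonpositive conditional expectation. If $y_{t-1}=0$, the cross term vanishes. In both cases,

$$
\mathbb E[y_t^2\mid\mathcal F_{t-1}]\le y_{t-1}^2+\frac{C}{(t+1)^2}\qquad\text{on }\{s<t\le\tau\}.
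$$

Summing over $t$ and applying Markov's inequality to the stopped process gives

$$
\mathbb P\big(y_s=0,\ \tau<\infty,\ y_\tau>\varepsilon\big)\le\frac{C}{\varepsilon^2s}.
$$

On $B_K=B\cap\{\sup_t\|c_t\|\le K\}$ we have $y_s=0$, since $A_s=\Omega\supseteq\mathcal R_{s+1}$. So on $B_K$, outside an event of probability at most $C/(\varepsilon^2s)$, we have $\mathcal N_t(A_t)\ge\alpha/2$ for all $t\ge s$.

**Step 4: Collapse.** The compact sets $A_t$ decrease to $\{0\}$, so they lie in balls about $0$ of radii $r_t\to0$. Projecting onto a leading eigenvector of $\Sigma_t$ gives

$$
\frac\alpha2\le\mathcal N_t(A_t)\le\frac{2r_t}{\sqrt{2\pi\lambda_{\max}(\Sigma_t)}}.
$$

Thus $\Sigma_t\to0$ and $\|\mu_t\|\le K\sqrt{\operatorname{Tr}\Sigma_t}\to0$. Letting $s\to\infty$ and then $K\to\infty$ proves both limits almost surely on $B$.

On $B$, the pool lies in the union of $\Omega$ and the initial batch, which is a fixed bounded set. Dominated convergence gives $\mathbb E[\|\mu_t\|^2+\operatorname{Tr}\Sigma_t\mid B]\to0$, and Step 3 of Appendix B.2 gives the Wasserstein limit. $\blacksquare$
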